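# An inertial hybrid projection method of optimal complexity for split common fixed point problems with smooth demicontractive mappings of gradient type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the split common fixed point problem can be accelerated when its two demicontractive mappings are Lipschitz gradient steps of possibly nonconvex potentials. Suppose that the mappings have Hölder smoothness of order $\nu\in[1,3]$ and that a solution exists. We give an inertial hybrid projection algorithm that makes both fixed point residuals at most $\varepsilon$ with $O(\varepsilon^{-(\nu+3)/(\nu+1)})$ evaluations of the mappings and their potentials. For a single mapping, $O(\varepsilon^{-(\nu+3)/(2\nu)})$ evaluations suffice. The algorithm needs neither the operator norm nor any smoothness parameter, and under demiclosedness it converges strongly to the nearest solution. Both bounds are optimal among deterministic methods in infinite-dimensional Hilbert spaces. Bounds on finitely many further derivatives do not improve the exponents $3/2$ and $1$ reached at $\nu=3$. Without the gradient structure, the split problem requires order $\varepsilon^{-2}$ deterministic evaluations even for affine nonexpansive mappings.

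**KEYWORDS** demicontractive mapping, hybrid projection method, inertial technique, oracle complexity, split common fixed point problem

**MSC CLASSIFICATION** 47H09; 47J25; 65K15; 90C26; 90C60

## 1 | INTRODUCTION

Let $\mathcal H$ be a real Hilbert space. A mapping $K:\mathcal H\to\mathcal H$ with nonempty fixed point set $\operatorname{Fix}(K)$ is *demicontractive* with coefficient $\eta<1$ if
$$\langle x-Kx,x-p\rangle\ge\tfrac{1-\eta}{2}\|x-Kx\|^2,\qquad\forall x\in\mathcal H,\ p\in\operatorname{Fix}(K).$$
We say that $K$ is of *gradient type* if $I-K$ is the gradient of a function, called its potential. Metric projections and proximal mappings have both properties, with convex potentials. In general the potential is not convex, and $K$ is neither nonexpansive nor strictly pseudocontractive. Each of the two properties has also been used as a model for image denoisers [1, 2].

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between Hilbert spaces. Let $K$ and $S$ be demicontractive on $\mathcal H_1$ and $\mathcal H_2$, with coefficients $\eta_1$ and $\eta_2$. The split common fixed point problem [3, 4], which extends the split feasibility problem [5], asks for a point of
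$$\Omega=\{z: z\in\operatorname{Fix}(K),\ Az\in\operatorname{Fix}(S)\}.\tag{1}$$
With $c_i=(1-\eta_i)/2$, put
$$r(x)^2=c_1\|(I-K)x\|^2+c_2\|(I-S)Ax\|^2,\qquad G=(I-K)+A^*(I-S)A.$$
The residual $r(x)$ measures both requirements in (1). The vector $Gx$ is the search direction of Wang [6]. When $S=I$, its norm is the usual fixed point residual of $K$.

Zhou, Tan and Li [7] combined this direction with inertial extrapolation and the hybrid projection method [8–10]. They proved strong convergence without knowledge of $\|A\|$, and observed numerically that inertia saves iterations. The summability estimate behind such proofs gives $r(x)\le\varepsilon$ after $O(\varepsilon^{-2})$ evaluations, with or without inertia. This leaves open whether problem (1) can be provably accelerated for demicontractive mappings, and by how much.

For convex potentials, acceleration is well understood [11–13]. It extends to quasar-convex functions [14], but demicontractivity supplies no uniform quasar-convexity constant. For general nonconvex functions with Lipschitz second or third derivatives, Carmon et al. [15] make the gradient small with about $\varepsilon^{-7/4}$ or $\varepsilon^{-5/3}$ evaluations. These exponents are sharp for that class [16–18], and they concern $\|Gx\|$ and not $r(x)$. For operators satisfying a Minty condition, the standard bound is $O(\varepsilon^{-2})$ [19], and the faster methods of [20] evaluate derivatives of the operator.

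We answer the question for mappings of gradient type. The table gives the optimal order of the number of evaluations for deterministic methods in infinite dimensions.

| Lipschitz mappings of gradient type | $r(x)\le\varepsilon$ | $\Vert Gx\Vert\le\varepsilon$ |
|---|---|---|
| no further smoothness ($\nu=1$) | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Lipschitz derivative ($\nu=2$) | $\varepsilon^{-5/3}$ | $\varepsilon^{-5/4}$ |
| Lipschitz second derivative ($\nu=3$) | $\varepsilon^{-3/2}$ | $\varepsilon^{-1}$ |
| in addition, finitely many bounded higher derivatives | $\varepsilon^{-3/2}$ | $\varepsilon^{-1}$ |

In particular, the smooth split problem is strictly harder than the problem for one mapping. The last column also gives the complexity of finding stationary points of variationally coherent functions [21].

Several ingredients come from earlier work. Half-spaces built from inexact proximal steps are due to Solodov and Svaiter [22], and higher-order proximal terms were studied by Nesterov [23]. Lemma 2 is a variant of the schemes of [12, 13]. Running a convex method until convexity is refuted, and then using a cubic model along a line, is the idea of [15]. Our worst-case example uses the scalar potential of [16], which also appears in [14]. The main new step is Procedure 2. It solves a nonconvex proximal subproblem at the cost of a convex one, by using reflections to turn any unexpectedly long descent into a deep separating half-space.

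## 2 | PRELIMINARIES

We write $P_C$ for the metric projection onto $C$. The mapping $I-K$ is *demiclosed at $0$* if $x_n\rightharpoonup x$ and $(I-K)x_n\to0$ imply $Kx=x$.

**Definition 1.** Let $1<\nu\le3$ and $k=\lceil\nu\rceil-1$. A mapping $T$ is *$(\nu,M)$-smooth* if it is $k$ times Fréchet differentiable and $\|T^{(k)}(x)-T^{(k)}(y)\|\le M\|x-y\|^{\nu-k}$ for all $x,y$.

If $K$ is $(\nu,M_1)$-smooth and $S$ is $(\nu,M_2)$-smooth, then $G$ is $(\nu,M_1+\|A\|^{\nu+1}M_2)$-smooth. If they have potentials $f_1,f_2$, then $G=\nabla f$ for $f=f_1+f_2\circ A$. One *evaluation* at $x$ returns $f_1(x)$, $Kx$, $f_2(Ax)$ and $SAx$. With one application each of $A$ and $A^*$, it gives $f(x)$, $Gx$ and $r(x)$.

**Lemma 1.** *Suppose $\Omega\ne\emptyset$, and put $C(y)=\{u:\langle Gy,y-u\rangle\ge r(y)^2\}$. Then $\Omega=\bigcap_yC(y)$, and for all $y,z$,*
$$r(y)^2+\langle Gy,z-y\rangle\le\|Gy\|\operatorname{dist}(z,C(y)).\tag{2}$$
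*If $g\neq0$ is a positive multiple of $z-y$ and $\|Gy-g\|\le\|g\|/2$, then $\operatorname{dist}(z,C(y))\ge\|z-y\|/2$.*

*Proof.* Adding the two demicontractivity inequalities gives $\Omega\subset C(y)$. Conversely, $u\in C(u)$ forces $r(u)=0$. Taking $u=P_{C(y)}z$ in the definition of $C(y)$ gives (2). Under the last hypothesis, $Gy\ne0$ and
$$2\langle Gy,g\rangle\ge\|Gy\|^2+\tfrac34\|g\|^2\ge\|Gy\|\|g\|,$$
so the claim follows from (2). □

Define inertial parameters by
$$q_1=2,\qquad q_{k+1}=\sqrt{q_k^2+q_k+3},\qquad \vartheta_k=\frac{q_k}{q_{k+1}+1}\in(0,1).$$
Given a differentiable function $\Phi$, a step size $\mu>0$ and $N\ge2$, put $x_{N+1}=x_N=x$ and, counting downwards,
$$w_k=x_k+\vartheta_k(x_k-x_{k+1}),\qquad x_{k-1}=w_k-\mu\nabla\Phi(w_k),\qquad k=N,\dots,1.\tag{3}$$

**Lemma 2.** *Suppose that for $1\le k\le N$ and $u\in\{x_k,x_0\}$,*
$$2\mu\big(\Phi(x_{k-1})-\Phi(u)\big)\le\|w_k-u\|^2-\|x_{k-1}-u\|^2.\tag{4}$$
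*Then $\|\nabla\Phi(w_1)\|^2\le3200\,(\Phi(x)-\Phi(x_0))/(\mu N^2)$.*

*Proof.* Put $a_k=2\mu(\Phi(x_k)-\Phi(x_0))$, $D_k=\|x_k-x_{k+1}\|^2$ and $\delta_k=\|x_{k+1}-x_0\|^2-\|x_k-x_0\|^2$. The two cases of (4) read
$$a_{k-1}-a_k\le\vartheta_k^2D_k-D_{k-1},\qquad a_{k-1}\le\delta_{k-1}-\vartheta_k\delta_k+\vartheta_k(1+\vartheta_k)D_k.$$
Let $\alpha_1=1$, $\alpha_{k+1}=\alpha_kq_{k+1}/(q_{k+1}+1)$ and $\beta_k=\alpha_k/q_k$. Then
$$\beta_{k+1}=\vartheta_k\beta_k,\qquad\alpha_{k+1}+\beta_{k+1}=\alpha_k,\qquad\alpha_{k+1}-\alpha_k\vartheta_k^2-\beta_{k+1}(1+\vartheta_k)=\frac{2\alpha_k}{(q_{k+1}+1)^2}.$$
Multiply the two inequalities by $\alpha_k$ and $\beta_k$, respectively, and sum over $k$. Since $a_0=D_N=\delta_N=0$, $\delta_0=D_0$ and $q_2=3$, we obtain $\frac12D_0+\frac18D_1\le\alpha_Na_N$. As $\vartheta_1=1/2$,
$$\mu^2\|\nabla\Phi(w_1)\|^2=\|x_0-w_1\|^2\le2D_0+\tfrac12D_1\le4\alpha_Na_N.$$
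For $j\ge2$ we have $q_j\ge(j+4)/2$ and $q_{j+1}^2/q_j^2\le(1+1/q_j)(1+3/q_j^2)$. Multiplying over $2\le j\le N$ gives $\alpha_N\le9e^{12/5}/q_{N+1}^2\le400/N^2$. □

## 3 | MAIN RESULTS

We use the following conditions.

**(C1)** $K$ and $S$ are demicontractive and of gradient type, and $\Omega\ne\emptyset$.

**(C2)** $G$ is $L$-Lipschitz, where $L\ge1/c_1+\|A\|^2/c_2$, and one of the following holds:

- $1<\nu\le3$, $M>0$ and $G$ is $(\nu,M)$-smooth;
- $\nu=1$ and $M=L$, with no further assumption;
- $f$ is convex, $M=0$ and $\nu\in[1,3]$ is arbitrary.

**(C3)** $I-K$ and $I-S$ are demiclosed at $0$.

An iteration works with a center $z$, an estimate $\ell>0$ of $L$, a radius $\rho>0$ and a number $m\in\{1,2,4,\dots\}$. Put
$$b=m\rho,\qquad\lambda=\frac{\ell}{b^2},\qquad\Psi(x)=\frac{\ell\|x-z\|^4}{b^2+\|x-z\|^2},\qquad F=f+\Psi.$$
To *test* a pair $(u,v)$ means to check that
$$\|Gu-Gv\|\le\ell\|u-v\|,\qquad|f(u)-f(v)-\langle Gv,u-v\rangle|\le\tfrac\ell2\|u-v\|^2.$$
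Every test is passed when $\ell\ge L$.

**Procedure 1** (input: a point $x$ and a scale $t\in[\rho,b]$). Run (3) with
$$\Phi(u)=F(u)+100\lambda t^2\|u-x\|^2,\qquad\mu=\frac1{205\,\ell},\qquad N=\frac{100b}{t},$$
and test each pair $(x_{k-1},w_k)$. For each $1\le k\le N$ and each $u\in\{x_k,x_0\}$ with $u\ne w_k$, form the four *probes*
$$u\pm te,\quad u\pm2te,\qquad\text{where } e=(w_k-u)/\|w_k-u\|.$$
If some iterate $x_k$ or some probe has $F$-value at most $F(x)-\lambda t^4$, return the first such point and report *descent*. Otherwise return $x_0$ and report *stop*.

**Procedure 2** (input: $z,\ell,m,\rho$). Let $\Gamma=10^{12}$. If any test fails, here or in Procedure 1, return $z$ at once.

- **(P0)** If $\|Gz\|>4\ell\rho$, put $y=z-2\rho Gz/\|Gz\|$, test $(y,z)$ and return $y$. Otherwise put $a=z$ and $t=b$.
- **(P1)** If $t=\rho$, return $a$. Otherwise halve $t$ and put $y=a$. Repeatedly replace $y$ by the output of Procedure 1 at $(y,t)$, until a stop or $\Gamma$ descents have been reported. After $\Gamma$ descents, go to (P2). After a stop, return $y$ if $\|\nabla\Psi(y)\|>80\lambda t^3$; if not, put $a=y$ and repeat (P1).
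- **(P2)** If $t=b$, test $(y,a)$ and return $z$. Otherwise repeatedly replace $y$ by the output of Procedure 1 at $(y,t)$, until a stop or $15\Gamma$ descents have been reported. After a stop, return $y$ if $\|\nabla\Psi(y)\|>80\lambda t^3$; if not, replace $y$ by the reflected point $3a-2y$. Unless a point has been returned, double $t$ and repeat (P2).

Each of the scales $b/2,b/4,\dots,\rho$ is visited at most twice, and a visit costs $O(b/t)$ evaluations. Thus Procedure 2 always ends after $O(m)$ evaluations, with an absolute constant.

**Algorithm.** Choose $\kappa\in\{1,2\}$ and $z_1\notin\Omega$. Record $z_1$, and put
$$\ell_1=\frac{\|Gz_1\|^2}{r(z_1)^2},\qquad m_1=1,\qquad\rho_1=\frac{r(z_1)^2}{\|Gz_1\|}.$$
For $n\ge1$, compute
$$\begin{cases}y_n=\text{the output of Procedure 2 at }(z_n,\ell_n,m_n,\rho_n),\\ C_n=\text{one of }C(z_n),\,C(y_n)\text{ that is farthest from }z_n,\\ Q_n=\{u\in\mathcal H_1:\langle z_n-z_1,z_n-u\rangle\le0\},\\ z_{n+1}=P_{C_n\cap Q_n}z_1.\end{cases}\tag{5}$$
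Define $(\ell_{n+1},m_{n+1},\rho_{n+1})$ by the first rule that applies.

- **(a)** If a test failed, take $(4\ell_n,\,m_n,\,2^{-\kappa}\rho_n)$.
- **(b)** If $\operatorname{dist}(z_n,C_n)\ge\rho_n$, take $(\ell_n,\,2m_n,\,2^{\kappa}\rho_n)$.
- **(c)** If $\|Gy_n\|\le120\ell_n\rho_n/m_n^2$ and $\|y_n-z_n\|\le80\rho_n$, record $y_n$ and take $(\ell_n,\,m_n,\,2^{-\kappa}\rho_n)$.
- **(d)** Otherwise take $(\ell_n,\,m_n/2,\,2^{-\kappa}\rho_n)$.

If (P0) returns $y$ after a passed test, Lemma 1 with $g=Gz$ gives $\operatorname{dist}(z,C(y))\ge\rho$. If instead $\|Gz\|\le4\ell\rho$ and $m=1$, the output $z$ meets the requirements of (c). Hence (d) occurs only when $m_n\ge2$. The algorithm does not use $\|A\|$, $L$, $M$, $\nu$ or a target accuracy.

**Theorem 1.** *Assume (C1) and (C2), and let $R\ge\operatorname{dist}(z_1,\Omega)$. There is an absolute constant $C$ such that the following hold for every $\varepsilon>0$.*

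*(i) If $\kappa=1$, algorithm (5) records a point $x$ with $r(x)\le\varepsilon$ within*
$$C\Big(1+\sqrt L\,R\,\varepsilon^{-1}+\sqrt L\,R^2M^{\frac1{\nu+1}}\varepsilon^{-\frac{\nu+3}{\nu+1}}\Big)\tag{6}$$
*evaluations.*

*(ii) If $\kappa=2$, it records a point $x$ with $\|Gx\|\le\varepsilon$ within*
$$C\Big(1+\sqrt{LR}\,\varepsilon^{-1/2}+\sqrt L\,R^2M^{\frac3{2\nu}}\varepsilon^{-\frac{\nu+3}{2\nu}}\Big)\tag{7}$$
*evaluations.*

*(iii) If (C3) also holds, then for either $\kappa$, both $\{z_n\}$ and the sequence of recorded points converge strongly to $P_\Omega z_1$.*

*Proof.*

**Step 1. The outer sequence.** This step is the usual hybrid argument [7, 9, 10]. By Lemma 1, $\Omega$ is closed and convex and $\Omega\subset C_n$. If $\Omega\subset Q_n$, the characterization of the projection gives $\Omega\subset C_n\cap Q_n\subset Q_{n+1}$. Since $Q_1=\mathcal H_1$, the sequence is well defined and $\|z_n-z_1\|\le\operatorname{dist}(z_1,\Omega)$. From $z_{n+1}\in Q_n$,
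$$\|z_{n+1}-z_n\|^2\le\|z_{n+1}-z_1\|^2-\|z_n-z_1\|^2.$$
Hence $\sum_n\operatorname{dist}(z_n,C_n)^2\le R^2$. We have $\rho_1=\operatorname{dist}(z_1,C(z_1))\le R$, and the rules give $\rho_{n+1}^2\le\rho_n^2/4+16\operatorname{dist}(z_n,C_n)^2$. Therefore
$$\sum_n\rho_n^2\le25R^2.\tag{8}$$

By (2), $r(z_n)^2\le\|Gz_n\|\operatorname{dist}(z_n,C_n)\to0$. Under (C3), every weak cluster point of $\{z_n\}$ lies in $\Omega$. It is within $\operatorname{dist}(z_1,\Omega)$ of $z_1$, so it equals $P_\Omega z_1$. Thus $z_n\rightharpoonup P_\Omega z_1$, and the bound $\|z_n-z_1\|\le\|P_\Omega z_1-z_1\|$ makes the convergence strong. Recorded points satisfy $\|y_n-z_n\|\le80\rho_n\to0$. Step 5 will show that there are infinitely many of them, which completes (iii).

In Steps 2–4 we consider one call of Procedure 2 in which every test is passed and
$$f\text{ is convex,}\qquad\text{or}\qquad\nu>1\ \text{ and }\ M\rho^{\nu-1}\le\ell/m^2.\tag{9}$$

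**Step 2. Estimates for $\Psi$ and a cubic model for $F$.** Write
$$\Psi(x)=\ell\|x-z\|^2-\ell b^2+W(x),\qquad W(x)=\frac{\ell b^4}{b^2+\|x-z\|^2}.$$
Along a line with unit speed, $W$ is a translate of $\ell b^4/(c^2+\tau^2)$ with $c\ge b$. Since $(c^2+\tau^2)^{-1}=c^{-1}\operatorname{Im}(\tau-ic)^{-1}$, its $k$th derivative is at most $k!\,\ell b^{2-k}$ in absolute value. Consequently $\|\nabla W\|\le\ell b$, the function $\Psi$ is convex, $\nabla\Psi$ is $4\ell$-Lipschitz, and the fourth directional derivatives of $\Psi$ are bounded by $24\lambda$.

For $d=\|x-z\|>0$, the gradient $\nabla\Psi(x)=2\ell d^2(2b^2+d^2)(b^2+d^2)^{-2}(x-z)$ is a positive multiple of $x-z$, and
$$\lambda d\min\{d^2,b^2\}\le\|\nabla\Psi(x)\|\le4\lambda d^3.\tag{10}$$

Suppose that $f$ is not convex. We claim that for every point $u$, unit vector $e$ and $s\ge\rho$, there is a polynomial $\varphi$ of degree at most three such that $\zeta(\tau)=F(u+\tau e)-\varphi(\tau)$ satisfies
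$$\zeta(0)=\zeta'(0)=0,\qquad|\zeta''(\tau)|\le13\lambda s^2\quad(|\tau|\le s).\tag{11}$$
Indeed, add the Taylor polynomial of $f$ of degree $\lceil\nu\rceil$ to that of $\Psi$ of degree three. The errors in the second derivative are at most $Ms^{\nu-1}$ and $12\lambda s^2$. By (9), $Ms^{\nu-1}\le M\rho^{\nu-3}s^2\le\lambda s^2$.

**Step 3. If Procedure 1 reports a stop, then**
$$F(x_0)\le F(x)\qquad\text{and}\qquad\|\nabla F(x_0)\|\le40\lambda t^3.\tag{12}$$

Put $E=\lambda t^4$. All iterates and probes have $F$-value greater than $F(x)-E$. We first show that (4) holds for any $u\in\{x_k,x_0\}$ with
$$F(u)\le F(x),\qquad\|u-w_k\|\le t/3.\tag{13}$$

We claim that $\Phi$ is convex on the segment $[u,w_k]$. This is clear if $f$ is convex or $u=w_k$. Otherwise apply (11) in the probe direction with $s=2t$, and write
$$\varphi(t\tau)=F(u)+E(p_1\tau+p_2\tau^2+p_3\tau^3).$$
We have $|\zeta(\pm t)|\le26E$ and $|\zeta(\pm2t)|\le104E$. The four probes therefore give
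$$|p_1+p_3|\le p_2+27,\qquad|2p_1+8p_3|\le4p_2+105,$$
whence $|p_3|\le p_2+27$. On $[-t/3,t/3]$ it follows that $\varphi''\ge2\lambda t^2(p_2-|p_3|)\ge-54\lambda t^2$. So the second derivative of $\Phi$ along the segment is at least $(200-54-52)\lambda t^2>0$, as claimed.

Convexity on the segment and the passed test, together with $\lambda t^2\le\ell$, give
$$\Phi(u)\ge\Phi(w_k)+\langle\nabla\Phi(w_k),u-w_k\rangle,$$
$$\Phi(x_{k-1})\le\Phi(w_k)+\langle\nabla\Phi(w_k),x_{k-1}-w_k\rangle+\tfrac1{2\mu}\|x_{k-1}-w_k\|^2.$$
Subtracting and using (3) proves (4).

Next we prove, by downward induction on $k$, that
$$\Phi(x_k)+\tfrac1{2\mu}\|x_k-x_{k+1}\|^2\le F(x).\tag{14}$$
Equality holds for $k=N$. Since $F(x_k)>F(x)-E$ and $1/(2\mu)\ge100\lambda t^2$, inequality (14) implies
$$F(x_k)\le F(x),\qquad\|x_k-x\|\le t/10,\qquad\|x_k-x_{k+1}\|\le t/10.$$
For $k\ge1$, the point $u=x_k$ thus satisfies (13), and (4) yields (14) for $k-1$.

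Now $\|x_0-w_k\|\le3t/10$ for every $k$, so $u=x_0$ also satisfies (13). Lemma 2 applies, and $\Phi(x)-\Phi(x_0)\le E$ gives
$$\|\nabla\Phi(w_1)\|^2\le\frac{3200\cdot205\,\ell\lambda t^6}{10^4b^2}\le81\lambda^2t^6.$$
The test of $(x_0,w_1)$ gives $\|\nabla\Phi(x_0)\|\le2\|\nabla\Phi(w_1)\|$. Hence $\|\nabla F(x_0)\|\le18\lambda t^3+200\lambda t^2\cdot t/10$, which proves (12).

**Step 4. The output $y$ of Procedure 2 satisfies**
$$\operatorname{dist}(z,C(y))\ge\rho,\qquad\text{or}\qquad\|Gy\|\le120\ell\rho/m^2\ \text{ and }\ \|y-z\|\le80\rho.\tag{15}$$

For $t\le b$, call a point $u$ *$t$-good* if $\|\nabla F(u)\|\le40\lambda t^3$ and $\|\nabla\Psi(u)\|\le80\lambda t^3$. Such a point has $\|Gu\|\le120\lambda t^3$ and, by (10), $\|u-z\|\le80t$. It remains good at larger scales.

A return in (P0) was treated above. Otherwise $z$ is $b$-good, and (12) shows that $a$ is $t$-good whenever (P1) begins. A return at $t=\rho$ therefore gives the second alternative in (15), because $\lambda\rho^3=\ell\rho/m^2$.

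Suppose that $y$ is returned after a stop with $\|\nabla\Psi(y)\|>80\lambda t^3$. By (10), $\|y-z\|>2t$. By (12), Lemma 1 applies with $g=-\nabla\Psi(y)$, and gives $\operatorname{dist}(z,C(y))\ge t\ge\rho$.

It remains to exclude a return at $t=b$ in (P2). We claim that whenever (P2) begins,
$$F(a)-F(y)\ge\Gamma\lambda t^4,\qquad a\text{ is }\min\{2t,b\}\text{-good}.\tag{16}$$
This holds on first entry. Suppose that it holds with $t\le b/2$. If $15\Gamma$ descents follow, the difference becomes at least $\Gamma\lambda(2t)^4$, as required.

Otherwise, unless the procedure returns, a stop produces a $t$-good point $y$. It still satisfies (16), by (12). Then $\|y-a\|\le240t$, and $\psi(\tau)=F(a+\tau(y-a))$ satisfies
$$|\psi'(0)|\le320\cdot240\,\lambda t^4,\qquad|\psi'(1)|\le40\cdot240\,\lambda t^4.$$
If $f$ is convex, the first bound contradicts (16), so this case does not arise. If $f$ is not convex, we use the identity
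$$\psi(-2)-\psi(0)=28\big(\psi(1)-\psi(0)\big)-18\psi'(0)-12\psi'(1),\tag{17}$$
which is exact for cubic polynomials. By (11) with $s=480t$, our $\psi$ differs from a cubic by a function that vanishes at $0$ together with its derivative, and whose second derivative on $[-2,2]$ is bounded by
$$\Theta=13\cdot480^2\cdot240^2\lambda t^4\le2\cdot10^{11}\lambda t^4.$$
The error in (17) is therefore at most $(2+14+12)\Theta$. Consequently
$$F(a)-F(3a-2y)\ge(28\Gamma-6\cdot10^{12})\lambda t^4\ge\Gamma\lambda(2t)^4.$$
This proves (16).

If $t=b$ were reached, then $\|\nabla F(a)\|\le40\ell b$. With $d=\|y-a\|$, the passed test and the bounds $0\le W\le\ell b^2$ and $\|\nabla W\|\le\ell b$ would give
$$F(y)-F(a)\ge\tfrac\ell2d^2-41\ell bd-\ell b^2\ge-842\,\lambda b^4.$$
This contradicts (16), and (15) follows.

**Step 5. Counting evaluations.** The Cauchy–Schwarz inequality gives $\ell_1\le1/c_1+\|A\|^2/c_2\le L$. A test can fail only if $\ell_n<L$, so $\ell_n\le4L$ for all $n$.

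By Step 4, rule (d) never occurs if $f$ is convex. Otherwise it implies
$$M\rho_n^{\nu-1}\ge\ell_n/m_n^2.\tag{18}$$
For $\nu>1$ this is because (9) must fail. For $\nu=1$ it follows from $m_n\ge2$ and $M=L$.

Put
$$\tau_n=\rho_n^{1/\kappa}/m_n,\qquad T_n=\ell_n\tau_n^2.$$
Rules (a) and (c) halve $\tau_n$, and rules (b) and (d) preserve it. Rule (c) divides $T_n$ by four, and the other rules preserve $T_n$.

Fix $0<T\le T_1$. Consider all iterations up to and including the first one of type (c) with $T_n\le T$, or all iterations if there is none. In this range,
$$T_n\ge T/4,\qquad\tau_n\ge\tau_*:=\sqrt{T/(16L)}.$$
We bound the sum of the numbers $m_n=\rho_n^{1/\kappa}/\tau_n$ by type.

- For types (a) and (c), the numbers $1/\tau_n$ form a geometric progression, and $\rho_n\le5R$ by (8). These types contribute at most $2(5R)^{1/\kappa}/\tau_*$.
- For type (d), inequality (18) gives $\rho_n\ge\rho_*:=(T/(4M))^{1/(\nu-1+2/\kappa)}$. By (8), this type contributes at most $25R^2\rho_*^{1/\kappa-2}/\tau_*$.
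- A run of consecutive iterations of type (b) is finite, by (8). Since $m_n$ doubles along it, the run contributes less than the iteration that follows it.

The sum is finite, so the terminal iteration exists. The number of evaluations up to it is
$$O\Big(\sqrt{L/T}\,\big(R^{1/\kappa}+R^2\rho_*^{1/\kappa-2}\big)\Big),\tag{19}$$
where the last term is absent if $f$ is convex.

If $\kappa=1$, then $T_1=r(z_1)^2$. At an iteration of type (c), rule (b) did not apply, so (2) gives $r(y_n)^2\le81\rho_n\|Gy_n\|\le10^4T_n$. Take $T=10^{-4}\varepsilon^2$.

If $\kappa=2$, then $T_1=\|Gz_1\|$, and an iteration of type (c) has $\|Gy_n\|\le120T_n$. Take $T=\varepsilon/120$.

In either case $z_1$ already suffices when $T>T_1$. Otherwise (19) gives (6) or (7). □

For metric projections and proximal mappings we may take $M=0$, and the algorithm recovers the known accelerated rates for convex functions. Taking $S=I$ and $A=0$ gives the following statement for one mapping.

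**Corollary 1.** *Let $K$ be a Lipschitz demicontractive mapping of gradient type. Algorithm (5) with $\kappa=2$ finds $x$ with $\|x-Kx\|\le\varepsilon$ in $O(\varepsilon^{-5/4})$ evaluations if $K'$ is Lipschitz, and in $O(\varepsilon^{-1})$ evaluations if $K''$ is Lipschitz.*

Part (ii) of Theorem 1 needs less than demicontractivity.

**Corollary 2.** *Let $\nabla f$ be $L$-Lipschitz and $(\nu,M)$-smooth, with $1<\nu\le3$ and $M>0$. Suppose that some $z^*$ with $\|z_1-z^*\|\le R$ satisfies $\langle\nabla f(x),x-z^*\rangle\ge0$ for all $x$. Given $L$, one can find $x$ with $\|\nabla f(x)\|\le\varepsilon$ using at most (7) evaluations of $f$ and $\nabla f$.*

*Proof.* Continuity gives $\nabla f(z^*)=0$. We may assume $\nabla f(z_1)\neq0$. Run (5) with $G=\nabla f$, $r\equiv0$, $\kappa=2$, $\ell_1=L$ and $\rho_1=\|Gz_1\|/L\le R$. Every $C(y)$ contains $z^*$, and $T_1=\|Gz_1\|$. The proof of (8) and Steps 2–5 apply without change. □

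## 4 | WORST-CASE EXAMPLES

In this section $\mathcal H_1=\mathcal H_2=\mathcal H$ is infinite-dimensional, $A=I$ and $z_1=0$. A *deterministic method* chooses each evaluation point, and its output, as an arbitrary function of the earlier answers.

**Theorem 2.** *Let $L,M,R>0$ and $\nu\in[1,3]$, with $M=L$ if $\nu=1$. Consider the problems that satisfy (C1)–(C3) with these constants and have $\eta_1=\eta_2=1-4/L$, $\operatorname{dist}(0,\Omega)\le R$ and real analytic $K,S$. There is an absolute constant $c>0$ such that, for all sufficiently small $\varepsilon$, every deterministic method obeys the following worst-case bounds.*

*(i) Finding $x$ with $r(x)\le\varepsilon$ requires at least $c\sqrt L\,R^2M^{\frac1{\nu+1}}\varepsilon^{-\frac{\nu+3}{\nu+1}}$ evaluations.*

*(ii) Finding $x$ with $\|Gx\|\le\varepsilon$ requires at least $c\sqrt L\,R^2M^{\frac3{2\nu}}\varepsilon^{-\frac{\nu+3}{2\nu}}$ evaluations.*

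*(iii) Let $\nu=3$, fix $\bar q\ge3$, and require also that the derivatives of $K$ and $S$ of orders $2,\dots,\bar q$ be bounded by $M$. The two tasks still require $c'\varepsilon^{-3/2}$ and $c'\varepsilon^{-1}$ evaluations, where $c'=c'(L,M,R,\bar q)>0$.*

*For $\nu>1$, the hard mappings $K$ and $S$ are themselves $(\nu,M)$-smooth. The bounds for $\|Gx\|$ also hold with $S=I$.*

The proof uses the following construction.

**Example 1.** Fix integers $m\ge1$, $J\ge2$ and real numbers $\rho>0$, $B\in[1,m]$. Put $\delta=\rho/m$ and $R_0=\sqrt J\rho$. For $1\le i\le2Jm$, let $x_i^*=\rho$ if $m$ divides $i$, and $x_i^*=\rho/\sqrt m$ otherwise. Then $\|x^*\|^2\le4J\rho^2$. For $x\in\mathbb R^{2Jm}$, write
$$Z_0=1,\qquad Z_i=x_i/x_i^*,\qquad Y_j=Z_{jm},\qquad\xi=J^{-1/2}(Y_{J+1},\dots,Y_{2J}).$$
Let $\Upsilon'(y)=y^2(y-1)/(1+y^2/B^2)$ and $\chi(\xi)=(1-\|\xi\|^2)/(1+\|\xi\|^2)$. With one further coordinate $s$, define
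$$h(x)=\frac{\rho^2}{2m}\sum_{i=1}^{2Jm}(Z_i-Z_{i-1})^2+\delta^2\sum_{j=1}^{2J}\Upsilon(Y_j),\qquad g(x,s)=\frac{\delta R_0}{50}\sin\Big(\frac s{R_0}\Big)\chi(\xi),$$
$$f_\pm=h+\tfrac12s^2\pm g,\qquad K=I-\tfrac L{36}\nabla f_+,\qquad S=I-\tfrac L{36}\nabla f_-.$$
Thus $G=\frac L{18}(\nabla h,s)$. The term $g$ cancels in $G$, but it keeps the two separate residuals large.

*Proof of Theorem 2.*

**Step 1. Demicontractivity.** Put $v=(x-x^*,s)$ and $D=\langle\nabla h(x),x-x^*\rangle$. The first term of $h$ is a positive definite quadratic form in $x-x^*$, with Hessian at most $4I$. The gradient of the second term is obtained by multiplying each coordinate of $x-x^*$ by a number in $[0,B^2/m^2]\subset[0,1]$. Hence $\|\nabla h\|^2\le5D$. The Cauchy–Schwarz inequality in each block of length $m$ gives
$$D\ge\delta^2\sum_{j=1}^{2J}\Big[(Y_j-Y_{j-1})^2+\frac{Y_j^2(Y_j-1)^2}{1+Y_j^2}\Big].$$

Let $w=\min\{1,\max_j|Y_j-1|\}$. We claim that
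$$D\ge\delta^2w^2/68.\tag{20}$$
When $|y-1|\le3/4$, we have $y^2/(1+y^2)\ge1/17$. This proves (20) if all $|Y_j-1|\le3/4$. Otherwise take the first $j$ with $|Y_j-1|>3/4$. Then either $|Y_j-Y_{j-1}|\ge1/4$ or $1/2<|Y_{j-1}-1|\le3/4$, and (20) follows in both cases.

Let $\xi^*$ be the unit vector that corresponds to $x^*$. We have $\chi(\xi^*)=0$, $|\chi|\le1$, $\|\nabla\chi\|\le2$ and $(1+\|\xi\|)\|\nabla\chi(\xi)\|\le3$. Hence $|\chi(\xi)|\le2w$ and $|\langle\nabla\chi(\xi),\xi-\xi^*\rangle|\le3w$. Using $\delta\le R_0$ and (20), we get
$$|\langle\nabla g,v\rangle|\le\frac{\delta w|s|}{10}\le\frac{D+s^2}2,\qquad\|\nabla g\|\le\frac{\delta w+|s|}{25}\le\frac{\sqrt{D+s^2}}{2}.$$
It follows that
$$\|\nabla f_\pm\|^2\le9(D+s^2)\le18\langle\nabla f_\pm,v\rangle.\tag{21}$$
Since $D+s^2$ is at least a positive multiple of $\|v\|^2$, the norm $\|\nabla f_\pm\|$ is at least a positive multiple of $\|v\|$. So $(x^*,0)$ is the only fixed point of $K$ and of $S$, and (C3) holds. By (21), (C1) holds with $c_1=c_2=2/L$. The same conclusions hold for the pair $(I-G,I)$, which has the same operator $G$.

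**Step 2. Smoothness.** We have $\Upsilon'(y)=B^3\theta(y/B)$, where $\theta(u)=u^2(u-1/B)/(1+u^2)$. Every derivative of $\theta$ of positive order is bounded uniformly in $B$, and $|\theta'|\le3$. Thus $\nabla h$ is $7$-Lipschitz and $G$ is $L$-Lipschitz.

The nonlinear part of $\nabla h$ acts on each coordinate separately, and the derivatives of $\chi$ have dimension-free bounds. Hence each of $K,S,G$ is the sum of an affine mapping and two mappings whose derivatives of order $q\ge1$ are bounded, respectively, by
$$C_qLB^{3-q}\rho^{1-q}m^{-2}\qquad\text{and}\qquad C_qL\delta R_0^{-q},\tag{22}$$
where $C_q$ depends only on $q$. If $B=1$ and $1<\nu\le3$, interpolation between consecutive orders shows that $K,S,G$ are $(\nu,M')$-smooth with
$$M'=C'L\big(\rho^{1-\nu}m^{-2}+\delta R_0^{-\nu}\big),\tag{23}$$
where $C'$ is absolute.

**Step 3. If $\xi=0$, then**
$$r(x,s)\ge\frac{\sqrt L\,\rho}{900\,m},\qquad\|G(x,s)\|\ge\frac{L\rho}{360000\,m^2}.\tag{24}$$

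Here $\partial_sf_\pm=s\pm(\delta/50)\cos(s/R_0)$. Since $|s|\ge(\delta/50)|\sin(s/R_0)|$, the squares of these two numbers sum to at least $2(\delta/50)^2$. This gives the first bound.

For the second, suppose that $\|\nabla h(x)\|<10^{-4}\delta^2/(2\rho)$, and put $d_j=Y_{j+1}-Y_j$. For $1\le j<2J$, the vector with coordinates $x_i^*\max\{0,1-|i-jm|/m\}$ has norm at most $2\rho$. Its inner product with $\nabla h(x)$ is $\delta^2(d_{j-1}-d_j+\Upsilon'(Y_j))$. Therefore
$$d_j\le d_{j-1}+\Upsilon'(Y_j)+10^{-4},\qquad1\le j<2J.\tag{25}$$

Take the first $j$ with $Y_j<3/4$, so that $d_{j-1}<0$. If $Y_j\le1/2$, then $d_{j-1}\le-1/4$. Otherwise $j\le J$ and $\Upsilon'(Y_j)\le-1/20$, and (25) gives $d_j\le-1/25$. In both cases some $k\le J+1\le2J-1$ satisfies $Y_k<3/4$ and $d_{k-1}\le-1/25$.

We show by induction that $d_i\le-1/50$ for $k-1\le i<2J$. If this holds before the index $i$, then $Y_k,\dots,Y_i$ decrease by at least $1/50$ at each step, so at most $100$ of them exceed $-1$. We have $\Upsilon'\le0$ on $(-\infty,1]$ and $\Upsilon'\le-1$ on $(-\infty,-1]$. Summing (25) gives $d_i\le-1/25+10^{-2}<-1/50$. This contradicts $Y_{2J-1}=Y_{2J}=0$, and (24) follows.

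**Step 4. Hiding the coordinates.** We use the resisting oracle of [24]. Embed the example in $\mathcal H$ through orthonormal vectors $e_0,e_1,\dots,e_{2Jm}$, where $e_0$ carries $s$. Add $\frac12\|u^\perp\|^2$ to $f_\pm(u)$, where $u^\perp$ is the component orthogonal to these vectors. Steps 1–3 remain valid.

If $x_i=0$ for all $i\ge k$, then $\partial_if_\pm=0$ for all $i>k$. Fix $e_0$ first. When the method names its $k$th point $u_k$, choose $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and $u_1,\dots,u_k$. Treat the output as one more point, and then choose the remaining vectors orthogonal to all named points. The values and gradients of $f_\pm$ at $u_k$ depend only on $e_0,\dots,e_k$, so all answers agree with the final problem.

If the method makes fewer than $Jm$ evaluations, its output has $\xi=0$ and satisfies (24). For $\rho\le R/3$, take $J=\lfloor R^2/(4\rho^2)\rfloor$. Then
$$\|x^*\|\le R,\qquad R_0\ge R/\sqrt8,\qquad Jm\ge\frac{R^2m}{8\rho^2}.\tag{26}$$

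**Step 5. Choice of parameters.** For (i), put $B=1$ and $\rho=1000\,m\varepsilon/\sqrt L$. For (ii), put $B=1$ and $\rho=10^6m^2\varepsilon/L$. The relevant bound in (24) then exceeds $\varepsilon$.

If $\nu=1$, take $m=1$. If $\nu>1$, take the least $m$ for which the first term of (23) is at most $M/2$. For small $\varepsilon$ this gives, up to absolute factors,
$$\rho\asymp(\varepsilon^2/M)^{1/(\nu+1)}\ \text{ in (i)},\qquad\rho\asymp(\varepsilon/M)^{1/\nu}\ \text{ in (ii)}.$$
As $\delta\le\rho\to0$, the second term of (23) is eventually at most $M/2$, and $\rho\le R/3$. Substitution in (26) proves (i) and (ii).

For (iii), put $B=m$ and $\rho=b/m$, with $b$ fixed. The first bound in (22) becomes $C_qLb^{1-q}$. Choose $b$ so large that this is at most $M/2$ for $2\le q\le\bar q$. The second bound in (22) tends to zero as $m\to\infty$. By (24) and (26), after fewer than $R^2m^3/(8b^2)$ evaluations the output satisfies
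$$r\ge\frac{\sqrt L\,b}{900\,m^2},\qquad\|G\|\ge\frac{Lb}{360000\,m^3}.$$
Take the largest $m$ for which the relevant right-hand side exceeds $\varepsilon$. It has order $\varepsilon^{-1/2}$ or $\varepsilon^{-1/3}$, respectively, which proves (iii). □

The next example shows that smoothness alone does not permit acceleration of $r$.

**Example 2.** On $\mathbb R^n\times\mathbb R$, put $v_0=0$, $v_i=x_i-R/\sqrt n$ and
$$G_\pm(x,s)=(v_1-v_0,\dots,v_n-v_{n-1},\ s\pm v_n).$$
Then $\langle G_\pm(x,s),(v,s)\rangle=\frac12\|G_\pm(x,s)\|^2+\frac12s^2$. So $K=I-G_+$ and $S=I-G_-$ are affine and nonexpansive, with a common fixed point of norm $R$. With $\eta_1=\eta_2=0$, every point with $x_n=0$ has $r^2\ge s^2+R^2/n$. Extend $G_\pm$ by the identity on the orthogonal complement and argue as in Step 4. Every deterministic method that evaluates $K$ and $S$ then needs at least $R^2/\varepsilon^2-1$ evaluations in the worst case to reach $r\le\varepsilon$.

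**Remark 1.**

(i) For small $\varepsilon$ and $M>0$, Theorems 1 and 2 agree up to an absolute factor in all of $L$, $M$, $R$ and $\varepsilon$.

(ii) Neither structural hypothesis can simply be dropped. The exponent for $r$ returns to $2$ without smoothness, by Theorem 2 with $\nu=1$, and without the gradient structure, by Example 2.

(iii) The rates concern residuals, and the strong convergence carries no rate. The absolute constants are large, and we make no claim about practical running time.

## 5 | CONCLUSION

For smooth Lipschitz demicontractive mappings of gradient type, inertial steps and hybrid projections can be combined into a provably accelerated method for the split common fixed point problem. The method adapts to the operator norm and to the smoothness, and it converges strongly under demiclosedness. For $1\le\nu\le3$, the optimal deterministic exponents in infinite dimensions are $(\nu+3)/(\nu+1)$ for the split problem and $(\nu+3)/(2\nu)$ for one mapping. We have not proved lower bounds for randomized methods. Nor have we proved an accelerated rate when a nonsmooth projection is paired with a smooth mapping and the total potential is nonconvex.
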